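# Universal Rates for Interactive Learning without False Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Karbasi, Moran and Velegkas showed that a learner asking arbitrary yes/no questions attains exponential universal rates exactly when the concept class has no infinite VCL tree. We ask what happens when the learner may make no false positives, or must abstain rather than err. We show that there are exactly four possibilities: finitely many queries suffice, the optimal rate is exponential, learning is arbitrarily slow, or learning is impossible. Exponential learnability is now characterized by a new structure, the *disperser tree*, which is an infinitary failure of the strong Erdős–Hajnal property. The new boundary cuts through the classes of VC dimension two. For one such class, exponential rates are attainable with no false negatives, yet keeping the false positives at $O(17^{-n})$ after $n$ queries forces arbitrarily slow rates. For another, randomized learners without false positives are exponentially fast, while deterministic ones are arbitrarily slow even when they know the marginal distribution.

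## 1 Introduction

In the interactive model of [HKMV22], a learner sees unlimited unlabeled data and may ask $n$ arbitrary binary questions about the target. Its optimal universal rate is arbitrarily fast, exponential, or arbitrarily slow, and every VC class is learnable at an exponential rate. The algorithm behind this rate recovers all the labels of an exponentially large pool. It then generalizes with the one-inclusion graph predictor, which can err in either direction.

In many tasks one of the two directions is unacceptable. A classifier that certifies inputs as safe may miss some safe inputs, but it must not certify an unsafe one. A learner with arbitrary queries seems well placed to meet this requirement, since it can simply ask whether a proposed classifier has false positives. This leads to our question.

*Which rates remain achievable if an interactive learner may make no false positives?*

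### 1.1 The Learning Setting

Let $\mathcal X$ be a Polish space. Throughout, $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}$ is a nonempty class that is measurable in the sense of [BHM⁺21]: $\Theta$ is Polish and $h:\Theta\times\mathcal X\to\{0,1\}$ is Borel. We identify binary functions and binary vectors with the sets on which they equal $1$. We write $1-\mathbb H$ for the class of complements.

A distribution $P$ on $\mathcal X\times\{0,1\}$ is *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}(h)=0$. Such a distribution is given by its marginal $\mu$ and a Borel *target* $f$, which is an $L^1(\mu)$-limit of concepts. For a classifier $g$ we put
$$\mathrm{fp}(g)=\mu(g\setminus f),\qquad \mathrm{fn}(g)=\mu(f\setminus g),\qquad \mathrm{er}(g)=\mathrm{fp}(g)+\mathrm{fn}(g).$$

A learner receives a budget $n$ and a *seed*, which consists of an infinite i.i.d. stream from $\mu$ and independent random bits. It adaptively asks at most $n$ yes/no questions about the target and outputs $\hat h_n$. For each string of answers, its prediction must be a universally measurable function of the seed and the test point.

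The seed therefore determines a *list* of at most $2^n$ classifiers that contains $\hat h_n$, whatever the answers are. Our lower bounds use nothing else about the queries. Conversely, a learner that has built such a list can ask for the binary digits of the index of its best member.

**Definition 1.** A learner is *one-sided* if $\mathrm{fp}(\hat h_n)=0$ almost surely, for every $n$ and every realizable $P$. For a positive function $\delta$, it is *$\delta$-safe* if $\mathbb E[\mathrm{fp}(\hat h_n)]=O(\delta(n))$ for every realizable $P$, with a constant that may depend on $P$.

A learner has *rate $e^{-n}$* if for every realizable $P$ there are $C,c>0$ such that $\mathbb E[\mathrm{er}(\hat h_n)]\le Ce^{-cn}$ for all $n$. This rate is *optimal* if every learner satisfies the reverse inequality infinitely often, for some realizable $P$ and some $C,c>0$. A learner is *consistent* if $\mathbb E[\mathrm{er}(\hat h_n)]\to0$ for every realizable $P$. It is *arbitrarily slow* if for every $R(n)\to0$ there is a realizable $P$ with $\mathbb E[\mathrm{er}(\hat h_n)]\ge R(n)$ infinitely often.

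### 1.2 Combinatorial Definitions

**Definition 2 (Disperser).** A binary matrix with $r\ge1$ rows and $m\ge1$ columns is a *$k$-disperser* if

1. every row has at most $m/k$ zeros, and
2. every submatrix with at least $r/k$ rows and at least $m/k$ columns contains a zero.

A class *contains* a matrix $M$ if $M=(h_a(z_i))_{a,i}$ for some members $h_a$ of the class and some points $z_i$. Both may be repeated.

The zeros of a disperser are rare, yet no large rectangle avoids them. A $k$-disperser is also a $k'$-disperser for every $k'\le k$.

**Definition 3 (Trees).** Consider an infinite rooted tree in which each node $u$ carries a tuple $z_u\in\mathcal X^{m_u}$ and a nonempty binary matrix with $m_u$ columns, and has one child for each row. Moving to a child labels $z_u$ by the corresponding row. We call this a *tree for $\mathbb H$* if the labels along every finite path from the root agree with some $h\in\mathbb H$. With the root at depth $0$, a tree for $\mathbb H$ is

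- an *infinite Littlestone tree* [BHM⁺21] if every matrix has one column and the two rows $0,1$;
- an *infinite VCL tree* [BHM⁺21] if the rows of every matrix at depth $j$ are the vectors of $\{0,1\}^{j+1}$;
- an *infinite disperser tree* if every matrix at depth $j$ is a $2^{j+1}$-disperser.

Since levels can be skipped, any other sequence tending to infinity could replace $2^{j+1}$.

**Definition 4 (σ-Independence, cf. [vH13]).** Concepts $h_1,h_2,\dots$ are *σ-independent* if for every $y\in\{0,1\}^{\mathbb N}$ there is an $x\in\mathcal X$ with $h_i(x)=y_i$ for all $i$.

### 1.3 Main Results

**Theorem 1.** *For every class $\mathbb H$, exactly one of the following holds.*

1. *$\mathbb H$ has no infinite Littlestone tree. Then some one-sided learner has $\mathrm{er}(\hat h_n)=0$ almost surely, for every realizable $P$ and all $n\ge n_0(P)$.*
2. *$\mathbb H$ has an infinite Littlestone tree but no infinite disperser tree. Then some one-sided learner has rate $e^{-n}$, and this rate is optimal.*
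3. *$\mathbb H$ has an infinite disperser tree but no σ-independent sequence. Then some one-sided learner is consistent, but all one-sided learners are arbitrarily slow.*
4. *$\mathbb H$ has a σ-independent sequence. Then for every $\eta>0$ and every one-sided learner there is a realizable $P$ with $\mathrm{er}(\hat h_n)\ge1-\eta$ almost surely, for all $n$.*

A *reliable* learner outputs a function $\mathcal X\to\{0,1,\star\}$ whose predictions in $\{0,1\}$ are, almost surely, wrong only on a null set. Its loss is the mass of the points on which it abstains by predicting $\star$.

**Corollary 1.** *Theorem 1 also holds for reliable learners and their loss, provided that we count infinite disperser trees for either of $\mathbb H$ and $1-\mathbb H$.*

The learners in Theorem 1 read the whole unlabeled stream. The next result shows that the new boundary depends neither on this nor on demanding exactly zero false positives.

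**Theorem 2.**

*(a) If $\mathbb H$ has no infinite disperser tree, then for every positive function $\delta$ there is a $\delta$-safe learner with rate $e^{-n}$. For each $n$ it reads a finite number of unlabeled points, fixed in advance.*

*(b) If $\mathbb H$ has an infinite disperser tree, then there is a positive function $\delta$ such that every $\delta$-safe learner is arbitrarily slow. This holds even if the learner is given $\mu$.*

Finally, we prove two separations.

**Theorem 3.** *Some class of VC dimension two is learnable at rate $e^{-n}$ with no false negatives, although every $17^{-n}$-safe learner for it is arbitrarily slow.*

Call a learner *deterministic* if it receives $\mu$ itself instead of the seed.

**Theorem 4.** *Some class of VC dimension at most two has a reliable learner with rate $e^{-n}$, although every deterministic one-sided learner for it is arbitrarily slow.*

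**Examples.** Suppose that $\mathbb H$ is a definable family in an o-minimal structure. This includes halfspaces, polynomial threshold functions of bounded degree, and ReLU or sigmoid networks of a fixed architecture. By [CS18, Theorem 1.9], there is a $\gamma>0$ such that every matrix contained in $\mathbb H$ is constant on a submatrix with at least a $\gamma$-fraction of the rows and of the columns. No $k$-disperser with $k>1/\gamma$ has such a submatrix. Hence all these classes are reliably learnable at rate $e^{-n}$.

Matrices of VC dimension one have sign rank at most three [AMY16], so the same argument applies to them. The dimension in Theorem 3 is therefore the least possible. The class of all subsets of $\mathbb N$ falls in case 3. Finite unions of intervals fall in case 4, as the ternary digits on the Cantor set show.

### 1.4 Related Work

**Universal Rates.** The framework and its game-theoretic method are due to [BHM⁺21]. Later work treats leading constants [BHM⁺23], label queries [HKMV24] and agnostic learning [HM26]. The closest work is [HKMV22]. Case 1 of Theorem 1 is essentially their result, and the lower bound in case 2 is theirs. The view of arbitrary queries as selection from a list goes back to [KMT93].

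**One-Sided and Reliable Learning.** One-sided error appears in [Val84, Nat87], and learning with abstention in [RS88, EW10]. Comparison queries are used in [KLMZ17] to infer labels with certainty. Recently, [HMVZ26] studied uniform learnability without false positives from positive examples and membership queries, and singled out the lack of one-sided covers as an obstacle. Bracketing numbers give upper bounds for online learning with reliable abstention in [Mon26]. None of these works classifies universal rates.

**Brackets and Homogeneous Rectangles.** A bracketing cover is a fixed list of inner and outer approximations. VC classes have finite bracketing numbers [AN12], and van Handel [vH13] characterized finiteness by σ-independence. His theorem is the main input to our consistency result. Following [AHW87], he also showed that bracketing numbers can grow arbitrarily fast in VC dimension two. Fast growth alone does not give slow universal rates, because the constants may depend on the target. For instance, the lines of a disjoint union of projective planes have Littlestone dimension at most two and so fall in case 1.

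Polynomial brackets for halfspaces and semialgebraic classes are constructed in [BKMS21, DGM22]. Lemma 3 below is a fractional version of the bootstrapping of inner approximations in [DGM22]. The existence of large constant submatrices is known as the strong Erdős–Hajnal property [APP⁺05, CS18]. Theorem 4 shows that the fractional version is needed: polynomial brackets do not characterize exponential rates, even after splitting the class into countably many pieces (Remark 1).

### 1.5 Preliminaries

We use the following results.

**Theorem 5 ([BHM⁺21]).**

*(a) Consider an infinite game in which the first player moves in Polish spaces and the second in countable sets. Suppose that the second player's winning set is coanalytic and that each of her wins is decided after finitely many rounds. Then either the first player has a winning strategy, or the second has a universally measurable one.*

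*(b) If $\mathbb H$ has no infinite Littlestone tree, some universally measurable passive learner satisfies $\Pr[\mathrm{er}(\hat h_t)=0]\to1$ for every realizable $P$, where $t$ is the number of labeled examples.*

*(c) If $\mathbb H$ has no infinite VCL tree, some universally measurable passive learner satisfies $\mathbb E[\mathrm{er}(\hat h_t)]\le C_P/t$ for every realizable $P$.*

**Theorem 6 ([HKMV22, Theorem 8]).** *If $\mathbb H$ has an infinite Littlestone tree, then for every interactive learner, even one that knows $\mu$, there are a realizable $P$ and $C,c>0$ with $\mathbb E[\mathrm{er}(\hat h_n)]\ge Ce^{-cn}$ infinitely often.*

**Theorem 7 ([vH13, Theorem 1.3]).** *Let $\mathcal F$ be a countable class of Borel sets with no σ-independent sequence. For every $\mu$ and every $\varepsilon>0$, it is covered by finitely many brackets $\{g:g^-\le g\le g^+\}$ with $\int(g^+-g^-)\,d\mu\le\varepsilon$.*

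**Measurability.** By the Jankov–von Neumann theorem, a point can be chosen universally measurably from each nonempty section of a Borel set in a product of Polish spaces. A limit point of a sequence in a compact metric space can be chosen in a Borel way. For both facts see [Kec12, §18.A and §12.C]. Our constructions combine these selections with countable operations, composition and integration, all of which preserve universal measurability.

**Safe Selection.** Almost surely, the stream determines $\mu$ as the weak limit of its empirical measures. Suppose the learner has a list of at most $2^n$ classifiers that includes $\emptyset$. It can then ask for the index of the first classifier of largest mass among those with $\mathrm{fp}=0$. We call this *safe selection*. It always yields a one-sided learner, so the problem is to get a good inner approximation of the target onto the list.

## 2 Finitely Many Queries

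We begin with the first case of Theorem 1. The argument is the one from [HKMV22, Theorem 7], carried out with the whole stream.

**Theorem 8.** *If $\mathbb H$ has no infinite Littlestone tree, then some one-sided learner has zero error almost surely, for every realizable $P$ and all $n\ge n_0(P)$.*

*Proof.* For each $t\ge1$, cut the stream into blocks of length $t$. Run the learner of Theorem 5(b) on all $2^t$ labelings of each block, and identify classifiers that agree $\mu$-almost everywhere. Call a classifier *$t$-popular* if the blocks that produce it have lower density at least $1/2$. Each block produces at most $2^t$ classifiers, so at most $2^{t+1}$ classifiers are $t$-popular.

List $\emptyset$ and all $t$-popular classifiers with $t\le n-2$. This list has at most $2^n$ members, and we apply safe selection to it. Given $P$, choose $t$ such that a correctly labeled block produces $f$ with probability at least $1/2$. By the strong law of large numbers, $f$ is almost surely $t$-popular. We may thus take $n_0=t+2$. $\square$

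## 3 Exponential Rates

This section shows that disperser trees determine whether exponential rates are possible. The upper bound has three steps. A game confines the labels of the stream to one of countably many families without large dispersers. Each such family admits a random inner approximation that succeeds with polynomial probability. A limiting argument then carries the approximation from the sample to the distribution without creating false positives. The section ends with the matching lower bound.

We first compare dispersers with shattered sets.

**Lemma 1.** *For every integer $k\ge2$ there is a $k$-disperser with $k^3$ columns. Hence a class that contains no $k$-disperser has VC dimension less than $k^3$, and a class with an infinite VCL tree has an infinite disperser tree.*

*Proof.* Take one row for each set of $k^2$ columns, with its zeros on that set. A fixed set of at least $k^2$ columns is free of zeros in at most a fraction $(1-1/k)^{k^2}\le e^{-k}<1/k$ of the rows. So this matrix is a $k$-disperser, and it is contained in any class that shatters $k^3$ points.

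Given a VCL tree, we build a disperser tree recursively. To create a node with parameter $k$, descend from the current VCL node to one with at least $k^3$ points, and place the above matrix on $k^3$ of them. For each row, continue from a child whose label extends that row. $\square$

### 3.1 The disperser game

The following game adapts the VCL game of [BHM⁺21]. In round $t\ge1$:

- The adversary chooses a $2^t$-disperser $M_t$ and a tuple $z_t$ with one point for each column.
- The learner chooses a row $a_t$ of $M_t$.
- The learner wins if no $h\in\mathbb H$ satisfies $h(z_s)=a_s$ for all $s\le t$.

The adversary moves in a countable disjoint union of powers of $\mathcal X$, which is Polish. The learner's move can be encoded by an integer, read modulo the number of rows. Her winning set is a countable union of complements of projections of Borel sets, so it is coanalytic. A winning strategy for the adversary is an infinite disperser tree.

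Assume that $\mathbb H$ has no such tree. By Theorem 5(a), the learner has a universally measurable winning strategy $\sigma$.

A *template* of length $t\ge0$ is a sequence $\tau=((M_1,I_1),\dots,(M_t,I_t))$, where $M_s$ is a $2^s$-disperser and $I_s$ is a tuple of positive integers with one entry per column. There are countably many templates. Given $\mathbf x=(x_1,x_2,\dots)$, a template specifies the adversary's moves $(M_s,\mathbf x_{I_s})$. Let $\sigma(\tau;\mathbf x)$ be the row with which $\sigma$ answers the last of them. For $\tau$ of length $t$, define
$$V_{\tau,m}(\mathbf x)=\big\{y\in\{0,1\}^m:\ y_I\ne\sigma\big((\tau,(M,I));\mathbf x\big)\text{ for all }(M,I)\big\},$$
where $M$ ranges over $2^{t+1}$-dispersers and $I$ over tuples of the matching length with entries in $[m]$.

**Lemma 2.**

*(a) If $\tau$ has length $t$, then $V_{\tau,m}(\mathbf x)$ contains no $2^{t+1}$-disperser.*

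*(b) Suppose that every finite part of $(x_i,y_i)_{i\ge1}$ agrees with some concept. Then there is a template $\tau$ such that $(y_1,\dots,y_m)\in V_{\tau,m}(\mathbf x)$ for all $m$.*

*Proof.* Suppose that $V_{\tau,m}(\mathbf x)$ contains a $2^{t+1}$-disperser $M$ on the coordinates $I$. The answer of $\sigma$ to $(\tau,(M,I))$ is a row of $M$, so it equals $y_I$ for some $y\in V_{\tau,m}(\mathbf x)$. This contradicts the definition and proves (a).

For (b) we argue as in the classical perfect set game [Kec12, §21.A]. Start with the empty template. If the current template fails the conclusion, it has an extension $(M,I)$ to which $\sigma$ answers $y_I$, and we pass to that extension. If this never stops, we obtain an infinite play of $\sigma$ in which every answer agrees with $y$. The learner never wins this play, which is a contradiction. $\square$

### 3.2 Inner approximation of classes without dispersers

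The next lemma contains the gap between exponential and arbitrarily slow rates. The idea is to guess a two-sided approximation of the target and then repeatedly certify a constant fraction of what remains of it.

**Lemma 3.** *For every integer $k\ge2$ there is a $D(k)\ge1$ with the following property. Let $V\subseteq\{0,1\}^m$ contain no $k$-disperser, and let $0<\varepsilon\le1/2$. Then there is a random set $A\subseteq[m]$ such that every $y\in V$ satisfies*
$$\Pr\big[A\subseteq y\text{ and }|y\setminus A|\le\varepsilon m\big]\ge\varepsilon^{D(k)}.$$

*Proof.* We may assume that $V\neq\emptyset$. For nonempty $U\subseteq[m]$, let $V_U=\{y\in V:|U\setminus y|\le|U|/k\}$. We claim that there is a distribution $\lambda_U$ on sets $B\subseteq U$ of size at least $|U|/k$ such that
$$\lambda_U\{B:B\subseteq y\}\ge1/k\qquad\text{for all }y\in V_U.\tag{1}$$
This is trivial if $V_U$ is empty. Otherwise, take any distribution on $V_U$ with rational weights. Form a matrix with column set $U$ by listing the members of $V_U$ with the corresponding multiplicities. This matrix satisfies the first condition of Definition 2, so it violates the second. Hence some $B$ with $|B|\ge|U|/k$ is contained in members of total weight at least $1/k$. By continuity the same holds for every distribution on $V_U$, and the minimax theorem gives (1).

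By Lemma 1, $V$ has VC dimension at most $d=k^3$. Haussler's packing bound [Hau95] gives a set $W\subseteq V$ of size at most $e(d+1)(4ek/\varepsilon)^d$ such that every $y\in V$ is within Hamming distance $\varepsilon m/(2k)$ of a member of $W$.

Choose $w\in W$ uniformly and set $U=w$. While $|U|>\varepsilon m/2$, draw $B\sim\lambda_U$ and remove it from $U$. Let $A$ be the union of the removed sets. Each step multiplies $|U|$ by at most $1-1/k$, so there are at most $T=\lceil k\ln(2/\varepsilon)\rceil$ steps.

Fix $y\in V$, and condition on a choice of $w$ with $|w\triangle y|\le\varepsilon m/(2k)$. At every step we have
$$|U\setminus y|\le\varepsilon m/(2k)\le|U|/k,$$
so $y\in V_U$. By (1), all the removed sets lie in $y$ with probability at least $k^{-T}$. In that event $A\subseteq y$. Moreover, $y\setminus A$ is covered by $y\setminus w$ and the final $U$, so it has size at most $\varepsilon m$. The success probability is at least $k^{-T}/|W|$. Since $\varepsilon\le1/2$, this is at least $\varepsilon^{D(k)}$ for a suitable $D(k)$. $\square$

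### 3.3 From the sample to the distribution

Lemma 3 certifies sample points only. The sets it produces need not belong to any VC class, so uniform convergence does not apply to them. We take weak limits instead.

Fix a refining sequence of finite Borel partitions $\Pi_0=\{\mathcal X\},\Pi_1,\dots$ that generates the Borel σ-field. Let $\mathcal C$ be the countable set of all their cells, and let $Q=[0,1]^{\mathcal C}$. The *profile* of a measure $\nu$ of mass at most one is the vector $(\nu(C))_{C\in\mathcal C}\in Q$. Call $v\in Q$ *additive* if its value on each cell of each $\Pi_j$ is the sum of its values on the subcells in $\Pi_{j+1}$. For $w\in Q$, define the closed set
$$G(w,\varepsilon)=\{v\in Q:\ v\text{ is additive},\ v\le w,\ v_{\mathcal X}\ge w_{\mathcal X}-\varepsilon\}.$$

**Lemma 4.** *From $\mu$ and a sequence $(\Lambda_m)$ of probability measures on $Q$, one can construct in a Borel way a random classifier $g$ with the following property. Let $f$ be any Borel set. Suppose that $w_m\in Q$ converges to the profile $w$ of $\mu(\cdot\cap f)$, and that $\Lambda_m(G(w_m,\varepsilon))\ge p$ for all $m$. Then*
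$$\Pr\big[\mu(g\setminus f)=0\text{ and }\mu(f\setminus g)\le\varepsilon\big]\ge p.$$

*Proof.* The probability measures on $Q$ form a compact metrizable space. Select a limit point $\Lambda$ of $(\Lambda_m)$ and draw $v\sim\Lambda$. For $x\in C\in\Pi_j$, put $\varphi_j(x)=v_C/\mu(C)$, or $0$ if $\mu(C)=0$. Define
$$g=\{x:\limsup_j\varphi_j(x)>0\}.$$

Every limit point of a sequence $v_m\in G(w_m,\varepsilon)$ lies in $G(w,\varepsilon)$. By compactness, each closed neighborhood of $G(w,\varepsilon)$ contains $G(w_m,\varepsilon)$ for all large $m$. By the portmanteau theorem, each such neighborhood has $\Lambda$-mass at least $p$. Shrinking the neighborhoods gives $\Lambda(G(w,\varepsilon))\ge p$.

Now let $v\in G(w,\varepsilon)$. Then $(\varphi_j)$ is a martingale under $\mu$, and $0\le\varphi_j\le\mathbb E_\mu[f\mid\Pi_j]$. It therefore converges almost everywhere to some $\varphi$ with $0\le\varphi\le f$ and $\int\varphi\,d\mu=v_{\mathcal X}$. Thus $\varphi\le g\le f$ almost everywhere, and $\mu(g)\ge v_{\mathcal X}\ge\mu(f)-\varepsilon$. $\square$

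### 3.4 Exponential rates without false positives

Enumerate the templates as $\tau_1,\tau_2,\dots$, and let $k_j=2^{t+1}$ when $\tau_j$ has length $t$. Fix one distribution from Lemma 3 for each admissible triple $(V,k,\varepsilon)$.

> **OneSidedLearner:** The input is a budget $n$ and the unlabeled stream.
>
> 1. Split the stream into $n$ independent infinite streams $\mathbf x^1,\dots,\mathbf x^n$.
> 2. Start with the list $\{\emptyset\}$ and repeat the following independently $2^n-1$ times.
>    - Choose $(s,j,\ell)\in[n]^3$ uniformly.
>    - For each $m$, let $A$ be the random set of Lemma 3 for $(V_{\tau_j,m}(\mathbf x^s),k_j,2^{-\ell})$. Let $\Lambda_m$ be the law of the profile of $\frac1m\sum_{i\in A}\delta_{x^s_i}$, where $\delta_x$ is the point mass at $x$.
>    - Draw a classifier from $\mu$ and $(\Lambda_m)$ by Lemma 4, and add it to the list.
> 3. Apply safe selection.

**Theorem 9.** *If $\mathbb H$ has no infinite disperser tree, then this learner is one-sided and has rate $e^{-n}$.*

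*Proof.* Safe selection makes the learner one-sided. Fix a realizable $P$. The probability that $m$ labeled examples agree with no concept is at most $m\inf_h\mathrm{er}(h)=0$. So, almost surely, Lemma 2(b) applies to each stream $\mathbf x^s$ with its true labels. Let $J_s$ be the least index of a template that satisfies its conclusion.

The variables $J_s$ are i.i.d. and finite, and their law does not depend on $n$. Choose $j^*$ with $\Pr[J_s\le j^*]\ge1/2$, and let $D=\max_{j\le j^*}D(k_j)$. Assume that $n\ge\max(j^*,2D)$, and put $\ell=\lfloor n/(2D)\rfloor$.

With probability at least $1-2^{-n}$, some $s$ has $J_s\le j^*$. Let $w_m$ be the profile of $\frac1m\sum_{i\le m}f(x_i^s)\delta_{x_i^s}$. By the strong law, $w_m$ converges almost surely to the profile of $\mu(\cdot\cap f)$. Condition on streams with these properties.

For the triple $(s,J_s,\ell)$, Lemma 3 gives $\Lambda_m(G(w_m,2^{-\ell}))\ge2^{-\ell D}\ge2^{-n/2}$ for every $m$. By Lemma 4, each repetition of Step 2 adds a classifier with $\mathrm{fp}=0$ and $\mathrm{fn}\le2^{-\ell}$ with probability at least $n^{-3}2^{-n/2}$. Therefore
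$$\mathbb E[\mathrm{er}(\hat h_n)]\le2^{-\ell}+2^{-n}+\exp\!\big(-(2^n-1)\,n^{-3}2^{-n/2}\big),\tag{2}$$
which is exponentially small in $n$. $\square$

### 3.5 Finitely many unlabeled points

With a finite sample we replace the weak limit by a majority vote inside the cells of a suitable partition.

*Proof of Theorem 2(a).* Write $\delta=\delta(n)$. We may assume that $\delta\le2^{-n}$. By Lemma 1, $\mathbb H$ has no infinite VCL tree. Run the learner of Theorem 5(c) on all labelings of $t=\lceil\delta^{-2}\rceil$ unlabeled points, and let $\Pi$ be the partition generated by its outputs. The output $f'$ for the true labeling is a union of cells, and $\rho=\mu(f\triangle f')$ satisfies $\mathbb E[\rho]\le C_P\delta^2$.

Draw fresh samples $\mathbf x^1,\dots,\mathbf x^n$ and a validation sample, each of size $m$. The algebra generated by $\Pi$ and $f$ is independent of these samples, and its size is bounded in terms of $t$. By Hoeffding's inequality we can choose $m$, independently of $P$, so that the following event $\mathcal E$ has probability at least $1-\delta$: all $n+1$ empirical measures are within $\delta^2$ of $\mu$ on this algebra. We also take $m$ larger than every index in $\tau_1,\dots,\tau_n$. Then $V_{\tau_j,m}(\mathbf x^s)$ is determined by the sample for all $j\le n$.

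Run Step 2 of the algorithm with this single value of $m$. Instead of using Lemma 4, draw $A$ and list the union $g_A$ of the cells of $\Pi$ in which more than half of the points of $\mathbf x^s$ have their index in $A$. Then ask for a member of the list that minimizes the score $\widehat{\mathrm{fn}}+\widehat{\mathrm{fp}}/\delta$, where hats denote frequencies on the validation sample.

Since $\emptyset$ has score at most one, the output has $\widehat{\mathrm{fp}}\le\delta$. Hence $\mathbb E[\mathrm{fp}(\hat h_n)]\le3\delta$, and the learner is $\delta$-safe.

Take $n$ large and $\ell$ as in the proof of Theorem 9. Except with probability bounded by the last two terms of (2), some drawn set $A$ indexes only positive points of its sample and misses at most $2^{-\ell}m$ of them. Let $\hat\mu$ be the empirical measure of that sample. The majority rule gives
$$\hat\mu(g_A\setminus f')\le2\hat\mu(f\setminus f'),\qquad \hat\mu(f'\setminus g_A)\le2\hat\mu(f'\setminus f)+2^{1-\ell}.$$
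It follows that $\hat\mu(g_A\setminus f)\le2\hat\mu(f\triangle f')$ and $\hat\mu(f\setminus g_A)\le2\hat\mu(f\triangle f')+2^{1-\ell}$. On $\mathcal E$, the score of $g_A$ is therefore at most $2^{1-\ell}+(4\rho+8\delta^2)/\delta$. Also on $\mathcal E$, the error of the output exceeds its score by at most $2\delta^2$. Taking expectations bounds $\mathbb E[\mathrm{er}(\hat h_n)]$ by twice the right side of (2) plus $O(\delta)$. $\square$

### 3.6 If exponential rates fail, then every rate fails

A short list cannot contain large inner approximations of most rows of a disperser. We use this at infinitely many nodes of one branch. The marginal must be fixed before the branch is chosen, and for this we use a breadth-first construction like the one in [HKMV22, Theorem 11].

For a node $u$, let $\nu_u$ be the law of a uniformly chosen entry of $z_u$.

**Lemma 5.** *Fix a tree for $\mathbb H$ and a function $R(n)\to0$. There is a marginal $\mu$ with the following property. For every choice of one row $a(u)$ at each node $u$, there is a target $f$, realizable with $\mu$, such that for infinitely many $n$ some node $u$ of depth $n$ satisfies*
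$$f(z_u)=a(u)\qquad\text{and}\qquad\mu\ge\max\{1/n,\,8R(n)\}\,\nu_u.$$

*Proof.* Keep a first-in, first-out queue that initially holds the root. At step $i\ge1$, remove the first node. Choose a descendant $u_i$ of it whose depth $n_i$ satisfies $n_i\ge2^i$ and $8R(n_i)\le2^{-i}$, and add all children of $u_i$ to the queue. Let $\mu=\sum_i2^{-i}\nu_{u_i}$.

Given the rows $a(u)$, start at $u_1$ and move to the child for $a(u_1)$. This child eventually leaves the queue and is assigned a descendant $u_i$. Move to $u_i$, then to its child for $a(u_i)$, and continue in this way. We obtain a branch that visits infinitely many of the selected nodes and leaves each of these through its prescribed row.

Take $h_j\in\mathbb H$ agreeing with the first $j$ edges of the branch. A subsequence converges pointwise on the countably many atoms of $\mu$. Its limit $f$ has the required labels, and it is realizable by dominated convergence. $\square$

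*Proof of Theorem 2(b).* Fix an infinite disperser tree. Let $m_n$ be the largest number of columns at depth $n$, and set
$$\delta(n)=\frac1{n^2m_n}.\tag{3}$$
Given $R$, take $\mu$ from Lemma 5, and fix a $\delta$-safe learner.

Let $u$ be a node of depth $n\ge1$. Say that a classifier *serves* a row at $u$ if it is positive on at least a quarter of the columns and negative on every zero of that row. By Definition 2, one classifier serves less than a $2^{-n-1}$-fraction of the rows. So, for every seed, the learner's list for budget $n$ serves at most half of the rows. Hence some row $a(u)$ is served with probability at most $1/2$ over the seed.

Apply Lemma 5 to these rows, and consider one of the resulting pairs $(n,u)$. If $a(u)$ is not served, one of two events occurs.

- The output is positive on a zero of $a(u)$. Then $\mathrm{fp}(\hat h_n)\ge1/(nm_n)=n\delta(n)$.
- The output is positive on less than a quarter of the columns. At least three quarters of the entries of $a(u)$ are ones, so $\mathrm{fn}(\hat h_n)\ge4R(n)$.

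One of these events has probability at least $1/4$. By $\delta$-safety, this can be true of the first event for only finitely many $n$. Thus $\mathbb E[\mathrm{er}(\hat h_n)]\ge R(n)$ infinitely often. $\square$

## 4 Arbitrarily Slow Rates

It remains to decide which classes can be learned at all. We first give a consistent learner for classes with no σ-independent sequence, and then show that such a sequence defeats every one-sided learner.

**Theorem 10.** *If $\mathbb H$ has no σ-independent sequence, then some one-sided learner is consistent.*

*Proof.* For each finite union $B$ of cells in $\mathcal C$ and each rational $r>0$, the set $\{(\mu,\theta):\mu(h(\theta,\cdot)\triangle B)<r\}$ is Borel. Select a parameter from its section at $\mu$ by the Jankov–von Neumann theorem, using a fixed default if the section is empty. Enumerate the selected concepts as $h_1,h_2,\dots$. The sets $B$ approximate every Borel set in measure, so this sequence is $L^1(\mu)$-dense in $\mathbb H$.

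For $N,m\ge1$, consider the partitions of $h_1,\dots,h_m$ into at most $N$ groups. The *core* of a group is the intersection of its members. Choose the first partition that minimizes
$$\max_{i\le m}\mu\big(h_i\setminus\text{the core of the group of }h_i\big).$$
Let $\Lambda^N_m$ be the law of the profile of $\mu$ restricted to the core of a uniformly chosen group. The learner lists $\emptyset$ and $2^n-1$ independent classifiers. It obtains each one by choosing $N\in[n]$ uniformly and applying Lemma 4 to $(\Lambda_m^N)_m$. It then applies safe selection.

Fix $P$ and $\varepsilon>0$. By Theorem 7, some finite number $N$ of brackets of width $\varepsilon$ cover all the $h_i$. Grouping the concepts by bracket shows that, for this $N$, the minimum above is at most $\varepsilon$ for every $m$. Let $w_m$ be the profile of $\mu$ restricted to a concept nearest to $f$ among $h_1,\dots,h_m$. The hypotheses of Lemma 4 then hold with $p=1/N$. For $n\ge N$ we obtain
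$$\mathbb E[\mathrm{er}(\hat h_n)]\le\varepsilon+\big(1-1/(nN)\big)^{2^n-1}.$$
The last term tends to zero, and $\varepsilon$ was arbitrary. $\square$

### 4.1 If consistency fails, then nothing can be certified

**Theorem 11.** *Suppose that $\mathbb H$ has a σ-independent sequence, and let $\eta>0$. For every one-sided learner there is a realizable $P$ such that $\mu(f)\ge1-\eta$ and, almost surely, $\mu(\hat h_n)=0$ for all $n$.*

*Proof.* Let $h_1,h_2,\dots$ be the sequence. Let $\mathbb T=\mathbb R/\mathbb Z$ carry Lebesgue measure $|\cdot|$, and let $C_1,C_2,\dots$ enumerate the finite unions of arcs with rational endpoints. By σ-independence and the Jankov–von Neumann theorem, there is a universally measurable $\psi:\mathbb T\to\mathcal X$ with $\psi^{-1}(h_i)=C_i$ for all $i$. Let $\mu$ be the image of Lebesgue measure under $\psi$.

Fix a closed, nowhere dense set $F\subseteq\mathbb T$ with $|F|\ge1-\eta$. Each translate $F+t$ is a limit in measure of sets $C_i$. The corresponding concepts converge in $L^1(\mu)$ to a realizable target $f_t$, and $\psi^{-1}(f_t)=F+t$ up to a null set. Under this target, a classifier $g$ with $A=\psi^{-1}(g)$ has $\mathrm{fp}(g)=|A\setminus(F+t)|$.

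We claim that if $|A|>0$, then the closed set $T=\{t:|A\setminus(F+t)|=0\}$ is null. This is the usual argument for Steinhaus's theorem. The function $\phi(z)=\int_T\mathbb 1_A(z+t)\,dt$ is continuous and nonnegative, and
$$\int_{\mathbb T\setminus F}\phi=\int_T|(A-t)\setminus F|\,dt=0.$$
Thus $\phi$ vanishes on a dense open set, and hence everywhere. Since $\int\phi=|A||T|$, the claim follows.

For each seed, the learner's lists over all $n$ contain countably many classifiers. By the claim and Fubini's theorem, there is a $t$ for which, almost surely, every listed classifier of positive mass has $\mathrm{fp}>0$ under $f_t$. A one-sided learner must then output a null set. $\square$

*Proof of Theorem 1.* By Theorems 9 and 11, a class with a σ-independent sequence has an infinite disperser tree. One-sided learners are $\delta$-safe for every $\delta$. So, by Theorems 8 and 2(b), a class with an infinite disperser tree has an infinite Littlestone tree. The four cases are therefore exclusive and exhaustive. Case 1 is Theorem 8, and case 2 follows from Theorems 9 and 6. Case 3 follows from Theorems 10 and 2(b), and case 4 from Theorem 11. $\square$

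*Proof of Corollary 1.* Run one-sided learners for $\mathbb H$ and $1-\mathbb H$ with $\lfloor n/2\rfloor$ queries each. Predict a label where exactly one of them certifies it, and abstain elsewhere. This learner is reliable, and its loss is the sum of the two errors. Conversely, the two prediction regions of a reliable learner define one-sided learners for $\mathbb H$ and $1-\mathbb H$, each with error at most the loss. Finally, complementation preserves Littlestone trees and σ-independent sequences. $\square$

## 5 Separations in VC Dimension Two

Both separations come from nesting finite set systems along a tree. We describe this construction first and then choose the set systems.

### 5.1 Nested set systems

Let $(Z_j,\mathcal S_j)_{j\ge0}$ be finite nonempty set systems. Consider the tree whose nodes of depth $j$ are the sequences $u\in\mathcal S_0\times\dots\times\mathcal S_{j-1}$. The domain $\mathcal X$ is countable and consists of a separate copy $Z_u$ of $Z_j$ for each such node. For a branch $b=(S_0,S_1,\dots)$, let $N_b$ be the union over $j$ of the copy of $S_j$ at the depth-$j$ node of $b$. The *nested class* is
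$$\mathbb H=\{\mathcal X\setminus N_b: b\text{ is a branch}\}.$$
It is measurable, with the compact space of branches as $\Theta$. The tree is a tree for $\mathbb H$ whose matrix at depth $j$ has one row for each $S\in\mathcal S_j$, with zeros on $S$.

A set system is *linear* if any two distinct members share at most one point. It is *$k$-splittable* if the following holds for all finitely supported distributions $\alpha$ on its sets and $\beta$ on its points such that $\beta(S)\le1/k$ on the support of $\alpha$. There are a family of sets $\mathcal R$ and a set of points $A$, with $\alpha(\mathcal R)\ge 1/k$ and $\beta(A)\ge1/k$, such that no member of $\mathcal R$ meets $A$. Taking $\alpha$ and $\beta$ to be row and column frequencies shows that the complements of a $k$-splittable system contain no $k$-disperser.

**Lemma 6.**

*(a) If every $\mathcal S_j$ is linear, then $\mathbb H$ has VC dimension at most two, and $1-\mathbb H$ contains no $4$-disperser.*

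*(b) If $k\ge8$ and every $\mathcal S_j$ is $k$-splittable, then the system $\{N_b\}$ is $3k$-splittable.*

*Proof.* (a) A shattered set lies in some $N_b$. If $u$ is a strict ancestor of $u'$, then all sets $N_b$ containing a given point of $Z_{u'}$ agree on $Z_u$. So a shattered set lies in a single $Z_u$, and by linearity it has at most two points.

Next, any finite intersection of sets $N_b$ equals the intersection of at most three of them. To see this, suppose the branches are not all equal. Let $u$ be their last common node, and take two branches that separate at $u$. The two corresponding sets intersect in the points at strict ancestors of $u$ that all the sets share, and in at most one further point. If that point is not common to all the sets, a third set excludes it.

Consequently, if each row of a matrix contained in $1-\mathbb H$ has zeros in at most a quarter of the columns, then at least a quarter of the columns contain no zero at all. Such a matrix is not a $4$-disperser.

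(b) Regard $\alpha$ as a distribution on branches, with $\beta(N_b)\le1/(3k)$ on its support. If one branch $b$ has mass greater than $1/2$, take $\mathcal R=\{b\}$ and $A=\mathcal X\setminus N_b$. Otherwise, let $u$ be the deepest node such that the branches through it have mass greater than $1/2$. One of the following three parts of the domain has $\beta$-mass at least $1/3$.

*Points outside the subtree of $u$.* All branches through $u$ have the same trace $N_b$ on this part. Let $\mathcal R$ consist of these branches, and let $A$ be the part minus that trace. Then $\beta(A)\ge1/3-1/(3k)$.

*Points of $Z_u$.* Condition $\alpha$ on passing through $u$ and $\beta$ on $Z_u$. The relevant sets have conditional mass at most $1/k$. Splittability at $u$ gives $\alpha(\mathcal R)\ge1/(2k)$ and $\beta(A)\ge1/(3k)$.

*Points at strict descendants of $u$.* Mark each child of $u$ independently with probability $1/2$. Let $A$ consist of the points in the subtrees of marked children, and let $\mathcal R$ consist of the branches through no marked child. For a point in the subtree of a child $c$, the branches avoiding $c$ have mass at least $1/2$. Each such branch and that point lie in $\mathcal R\times A$ with probability at least $1/4$. So $\mathbb E[\alpha(\mathcal R)\beta(A)]\ge1/24$, and for some marking both factors are at least $1/24\ge1/(3k)$. $\square$

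### 5.2 The two kinds of error are not interchangeable

*Proof of Theorem 3.* Let $\mathcal S_j$ be the lines of the projective plane over the field with $q=4^{j+1}$ elements. There are $m=q^2+q+1$ points and as many lines. Each line has $q+1\le m/\sqrt q$ points.

The incidence matrix $B$ satisfies $BB^{\mathsf T}=qI+J$, where $J$ is the all-ones matrix, so its nontrivial singular values equal $\sqrt q$. If a family $\mathcal R$ of lines misses a set $A$ of points, the expander mixing lemma gives
$$(q+1)|\mathcal R||A|/m\le\sqrt{q|\mathcal R||A|},$$
and hence $|\mathcal R||A|<m^2/q$. Thus the matrix at depth $j$ is a disperser with parameter $\sqrt q=2^{j+1}$, and the nested class $\mathbb H$ has an infinite disperser tree.

For this tree, (3) gives $\delta(n)=\Omega(16^{-n}/n^2)$. Every $17^{-n}$-safe learner is therefore $\delta$-safe, and so it is arbitrarily slow. Any two points of a plane are shattered, so by Lemma 6(a) the VC dimension is two. The same lemma shows that $1-\mathbb H$ has no infinite disperser tree. Applying Theorem 9 to $1-\mathbb H$ gives rate $e^{-n}$ with no false negatives. $\square$

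### 5.3 Randomness cannot be removed

We now need set systems that are splittable but defeat every fixed short list. We use small clusters in a high-dimensional cube. A random coordinate rarely cuts a given cluster, yet any bounded number of large sets are all met by some cluster. To keep splittability under every reweighting, we sparsify at random and delete short cycles, in the manner of [Erd59].

We use Borell's reverse hypercontractive inequality [Bor82, MOR⁺06] in the following form. Let $T_\rho$ be the noise operator on $\{0,1\}^d$ that flips each bit independently with probability $(1-\rho)/2$, where $0<\rho<1$. For a nonempty set $A$ of density $a$ and a uniform point $c$,
$$\mathbb E\big[\ln T_\rho\mathbb 1_A(c)\big]\ge\frac{\ln a}{1-\rho^2}.\tag{4}$$

**Lemma 7.** *For every integer $K\ge2$ there is a finite, linear, $64$-splittable system $(Z,\mathcal S)$ with the following properties. Every member has size at most $|Z|/4$. For any $K$ subsets of $Z$, each of size at least $|Z|/4$, some member meets all of them.*

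*Proof.* Let $Z=\{0,1\}^d$. Asymptotic notation refers to $d\to\infty$ with $K$ fixed. A random *cluster* $(z_1,\dots,z_K)$ consists of $K$ independently perturbed copies of a uniform center, where each bit is flipped with probability $1/(100K)$. Put $\rho=1-1/(50K)$.

**Meeting all large sets.** Let $A_1,\dots,A_K$ have density at least $1/4$. By Jensen's inequality and (4),
$$\Pr[z_i\in A_i\text{ for all }i]=\mathbb E\prod_iT_\rho\mathbb 1_{A_i}\ge4^{-K/(1-\rho^2)}=:p.$$
Note that $p$ does not depend on $d$. Draw $r=\lceil16K/p\rceil2^d$ independent clusters. By a Chernoff bound, the probability that fewer than $pr/2$ of them meet all the $A_i$ is at most $e^{-pr/8}\le e^{-2K2^d}$. There are at most $2^{K2^d}$ tuples of sets. So, with probability $1-o(1)$, every such tuple is met by at least $pr/2$ clusters.

**Deleting bad clusters.** A *path* of length $\ell$ is a sequence of $\ell$ distinct draws, each with a designated entry position and a different exit position in $[K]$, such that each exit point equals the next entry point. Its *ends* are the first entry point and the last exit point.

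Within a cluster, the entry point is uniform and independent of its difference modulo two from the exit point. Hence a given sequence of draws and positions forms a path with probability $2^{-d(\ell-1)}$. Conditionally on this event, the ends differ independently in each coordinate with probability $(1-\rho^{2\ell})/2$. For fixed $\ell$, the expected number of paths is at most $(rK^2)^\ell2^{-d(\ell-1)}=O(2^d)$.

Fix $L\ge2$ with $\rho^{2L}\le0.1$. Call a path *bad* if it has length at most $L$ and equal ends, or if it has length $L$ and ends at distance at most $0.3d$. By the previous paragraph, the expected number of bad paths is $o(2^d)$.

Call a cluster *bad* if it is nonconstant on more than $d/40$ coordinates. Each coordinate is nonconstant independently with probability at most $1/100$. So the expected number of bad clusters is also $o(2^d)$.

Delete all bad clusters and all clusters on bad paths. By Markov's inequality, with probability $1-o(1)$ fewer than $pr/2$ clusters are deleted. For large $d$, fix an outcome in which both high-probability events hold, and let $\mathcal S$ consist of the remaining clusters, viewed as sets. Every tuple of large sets is still met by a member of $\mathcal S$. No path of length one or two has equal ends, so the members have exactly $K\le|Z|/4$ points and $\mathcal S$ is linear.

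Moreover, for every Hamming ball $B$ of radius $0.15d$, the incidence graph between $B$ and $\mathcal S$ is a forest. Indeed, a cycle through at most $L$ clusters would be a bad path. In a longer cycle, $L$ consecutive clusters would form a path with both ends in $B$, which is also bad.

**Splitting.** Let $\alpha,\beta$ be given, with $\beta(S)\le1/64$ on the support of $\alpha$. It suffices to find a random pair $(\mathcal R,A)$ with no incidences such that $\mathbb E[\alpha(\mathcal R)\beta(A)]\ge1/64$.

Suppose first that some ball $B$ of radius $0.15d$ has $\beta(B)\ge1/2$. Root each component of its incidence forest, and color the vertices red or blue independently and uniformly. Keep a vertex if it is red and its parent, if it has one, is blue. No two kept vertices are adjacent. Let $\mathcal R$ and $A$ be the kept sets and the kept points. A set $S$ and a point of $B\setminus S$ are both kept with probability at least $1/16$. So the expectation is at least $(1/2-1/64)/16>1/64$.

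Suppose instead that every such ball has mass less than $1/2$. Choose a coordinate $i$ and a bit $e$ uniformly. Let $\mathcal R$ consist of the sets all of whose points have $i$-th bit $e$, and let $A=\{z:z_i\ne e\}$. Fix $S\in\mathcal S$ and one of its points. More than half of the $\beta$-mass is at distance greater than $0.15d$ from that point. Each such $z$ differs from all of $S$ simultaneously on at least $0.15d-d/40=d/8$ coordinates. Hence $(S,z)\in\mathcal R\times A$ with probability at least $1/16$, and the expectation is at least $1/32$. $\square$

*Proof of Theorem 4.* Let $\mathbb H$ be the nested class in which $\mathcal S_j$ is given by Lemma 7 with $K=2^{j+1}$. By Lemma 6, it has VC dimension at most two, $\mathbb H$ contains no $192$-disperser, and $1-\mathbb H$ contains no $4$-disperser. Corollary 1 gives a reliable learner with rate $e^{-n}$.

Now fix $R(n)\to0$, and take $\mu$ from Lemma 5 for the defining tree of $\mathbb H$. Given $\mu$, a deterministic learner has one fixed list for each $n$. At a node $u$ of depth $n$, choose $S\in\mathcal S_n$ whose copy meets every listed classifier that covers at least a quarter of $Z_u$. This is possible because the list has at most $2^n$ members. Let $a(u)$ be the row with zeros on $S$.

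Consider the target and the infinitely many pairs $(n,u)$ supplied by Lemma 5. Every point of $Z_u$ has positive mass, so a one-sided output must cover less than a quarter of $Z_u$. The target covers at least three quarters of it. Hence $\mathrm{er}(\hat h_n)\ge4R(n)$. $\square$

**Remark 1.** Take $R(n)=1/n$ in this proof. Under the resulting $\mu$, the class $\mathbb H$ is not a countable union of classes $\mathbb H_i$ with bracketing numbers polynomial in $1/\varepsilon$. If it were, a deterministic learner could divide its list evenly among $\mathbb H_1,\dots,\mathbb H_n$ and list the intersection of the concepts in each bracket. This would give an exponential rate for every target in $\mathbb H$. But the hard target above agrees almost everywhere with a member of $\mathbb H$, because $\mathbb H$ is compact under pointwise convergence.

## 6 Conclusion

Forbidding false positives replaces VCL trees by disperser trees as the obstruction to exponential rates, and it creates a fourth regime in which learning is impossible. Two questions remain open. The consistent learner of Theorem 10 reads the whole stream, and we have not determined which classes admit consistent $\delta$-safe learners that read only a finite part of it. It would also be interesting to classify the one-sided rates when only label queries are allowed.

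## References

[AHW87] N. Alon, D. Haussler, and E. Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension. *SoCG*, 1987.

[AMY16] N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.

[AN12] T. Adams and A. Nobel. Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli*, 2012.

[APP⁺05] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 2005.

[BHM⁺21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

[BHM⁺23] O. Bousquet, S. Hanneke, S. Moran, J. Shafer, and I. Tolstikhin. Fine-grained distribution-dependent learning curves. *COLT*, 2023.

[BKMS21] M. Braverman, G. Kol, S. Moran, and R. Saxena. Near optimal distributed learning of halfspaces for two parties. *COLT*, 2021.

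[Bor82] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[CS18] A. Chernikov and S. Starchenko. Regularity lemma for distal structures. *J. Eur. Math. Soc.*, 2018.

[DGM22] K. Dutta, A. Ghosh, and S. Moran. Uniform brackets, containers, and combinatorial Macbeath regions. *ITCS*, 2022.

[Erd59] P. Erdős. Graph theory and probability. *Canad. J. Math.*, 1959.

[EW10] R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

[HKMV22] S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for interactive learning. *NeurIPS*, 2022.

[HKMV24] S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. *NeurIPS*, 2024.

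[HM26] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

[HMVZ26] S. Hanneke, A. Mehrotra, G. Velegkas, and M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.

[Kec12] A. Kechris. *Classical Descriptive Set Theory*. Springer, 2012.

[KLMZ17] D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

[KMT93] S. Kulkarni, S. Mitter, and J. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 1993.

[Mon26] O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.

[MOR⁺06] E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.

[Nat87] B. K. Natarajan. On learning Boolean functions. *STOC*, 1987.

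[RS88] R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

[Val84] L. Valiant. A theory of the learnable. *Commun. ACM*, 1984.

[vH13] R. van Handel. The universal Glivenko–Cantelli property. *Probab. Theory Related Fields*, 2013.
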